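# Covering Almost All Triangles of Every Triangle-Rich Set, at Optimal Density and in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex set is $\alpha$-regularly triangle-rich ($\alpha$-RTR) if its triangle density is at least $\alpha$ and its degrees are within a factor $1/\alpha$ of its size. Basu, Paul-Pena, Qian, Seshadhri, Huang and Subbian showed how to find disjoint $\mathrm{poly}(\alpha)$-RTR sets that cover an $\Omega(\alpha)$ fraction of the vertices of every $\alpha$-RTR set. Their algorithm lists all triangles.

We improve the coverage, the density and the running time together. For constants $\alpha,\eta$, our randomized algorithm finds disjoint $\Omega(\eta^{5/2}\alpha^{9/2})$-RTR sets whose union contains a $1-\eta$ fraction of the triangles of every $\alpha$-RTR set. It therefore covers a $((1-\eta)\alpha)^{1/3}$ fraction of the vertices of each such set. Given query access to the graph, it takes $O(n\log n)$ time, whatever the number of edges.

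We prove that the vertex fraction $\alpha^{1/3}$ cannot be exceeded and that the exponent $9/2$ is optimal for covering triangles. If only large RTR sets need to be covered, the optimal exponent is $4$.

## 1 Introduction

Large networks tend to be sparse overall and to contain many small dense regions. To describe such a network, one wants a family of dense sets that accounts for all of these regions at once.

Basu et al. [1] made this goal precise through regularly triangle-rich sets. Their algorithm RTRExtractor returns disjoint RTR sets whose union meets every $\alpha$-RTR set $S$ in $\Omega(\alpha|S|)$ vertices. No assumption on the rest of the graph is needed.

Their theorem leaves three gaps. The covered part of $S$ is allowed to be small and to contain no triangle. The quality of the output is an unoptimized polynomial in $\alpha$, about $\alpha^{60}$ by our count of the constants in the proof. Finally, listing triangles can take $\Theta(m^{3/2})$ time on a graph with $m$ edges.

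This paper addresses all three. *How much of every RTR set can one disjoint family cover? How dense can that family be? Must we read the whole graph to find it?*

### 1.1 Our Contributions

We give a new algorithm, RTRAuction, together with matching lower bounds.

**Near-complete coverage.** In every $\alpha$-RTR set, all but an $\eta$ fraction of the triangles have all three vertices covered. The vertex coverage rises from $\Omega(\alpha)$ to $((1-\eta)\alpha)^{1/3}$. This is optimal as $\eta\to0$, including the leading constant.

**The exact density exponent.** For fixed $\eta$, the output sets are $\Omega(\alpha^{9/2})$-RTR. This order cannot be improved, even if just one triangle of each $\alpha$-RTR set must be covered. When sets of size below $\mathrm{poly}(1/\alpha)$ may be ignored, the answer is $\Theta(\alpha^4)$.

**No triangle listing.** The running time is $O(n\log n)$ in the standard query model, and $O(m+n\log n)$ from plain adjacency lists. The hidden constant is exponential in $\mathrm{poly}(1/(\alpha\eta))$. A variant with density exponent $35/2$ has the same coverage and only polynomial constants.

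**Scope.** Our results are theoretical, and the algorithm is randomized. Its output sets have bounded diameter in the input graph but need not induce connected subgraphs. We do not revisit the separate theorem of [1] on well-separated sets.

## 2 Related Work

Gupta, Roughgarden and Seshadhri [2] proved that a graph of constant transitivity has disjoint dense clusters holding a constant fraction of its triangles. Basu, Bera and Seshadhri [3] gave a spectral analogue. These guarantees concern the whole graph rather than each dense set in it. Assadi and Wang [4] find almost-cliques in $O(n\log^2 n)$ time, which corresponds to the regime where $\alpha$ is near $1$.

Another line of work allows the output sets to overlap. Arora, Ge, Sachdeva and Schoenebeck [5] recover communities by sampling neighborhoods. Basu and Seshadhri [6] recently showed how to place nearly all of each *identifiable triadic cohort* inside one output set. A cohort must have diameter two, expand, and have many triangles on each edge, and their algorithm enumerates triangles. Their theorem gives neither disjoint output nor a guarantee for general RTR sets. Alon et al. [7, Theorem 4.2] show that disjoint dense clusters may have to scatter almost every maximal clique. For this reason we measure coverage by the union of the family, as [1] does.

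The closest result is the main theorem of [1], which to our knowledge was the best known for this problem. We replace its cleaning and extraction steps with the following classical tools.

- Raising prices and then selecting in reverse order is the local ratio method [8], in the form used for matchings by Paz and Schwartzman [9].
- Passing the clients of a discarded object to one that conflicts with it follows Jain and Vazirani [10].
- Our constant-time search uses exhaustive sampling [11, 12, 13].
- Our final rounding uses Euler partitions [14].

The new ingredients are the triangle-based prices and the two arguments that convert them into coverage with sharp exponents.

## 3 The main problem

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $d_v$ be the degree of $v$ in $G$. Write $t(X)$ for the number of triangles inside $X$, and $t_X(v)$ for the number of those that contain $v$.

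**Definition 1** ([1]). A set $S$ with $|S|\ge3$ is *$\alpha$-RTR* if $t(S)\ge\alpha\binom{|S|}{3}$ and $\alpha|S|\le d_v\le|S|/\alpha$ for all $v\in S$.

A family *covers* a vertex that lies in one of its sets. It covers a triangle if it covers all three vertices.

We assume constant-time queries for a degree, for the $i$-th neighbor of a vertex, and for adjacency. Hashing provides these after $O(m+n)$ expected preprocessing time. Arithmetic and random draws have unit cost. Except in running times, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

**Theorem 1.** *Fix $\alpha\in(0,1]$ and $\eta\in(0,1)$. With probability at least $1-1/n$, RTRAuction halts in time $2^{\mathrm{poly}(1/(\alpha\eta))}\,n\log n$ and outputs a disjoint family $\mathcal T$ with the following properties.*

*(i) Every set in $\mathcal T$ is $\Omega(\eta^{5/2}\alpha^{9/2})$-RTR and lies in a ball of radius $7$ in $G$.*

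*(ii) For every $\alpha$-RTR set $S$, the family covers at least $(1-\eta)\,t(S)$ triangles of $S$ and at least $((1-\eta)\alpha)^{1/3}|S|$ vertices of $S$.*

**Theorem 2.** *Theorem 1 has two variants.*

*(a) If (ii) is required only for $|S|\ge s_0$, for a suitable $s_0=O(\eta^{-5/2}\alpha^{-7/2})$, the output can be made $\Omega(\eta^2\alpha^4)$-RTR.*

*(b) If the output need only be $\Omega(\eta^{19/2}\alpha^{35/2})$-RTR, the time can be made $\mathrm{poly}(1/(\alpha\eta))\,n\log n$.*

The lower bounds hold regardless of running time.

**Theorem 3.** *Let $0<\alpha\le1/100$ and $\gamma>0$. In each item, suppose that every graph has a disjoint family of $\gamma$-RTR sets with the stated coverage.*

*(a) If it covers a $c$ fraction of the vertices of every $\alpha$-RTR set, then $c\le\alpha^{1/3}$.*

*(b) If it covers a triangle of every $\alpha$-RTR set, then $\gamma=O(\alpha^{9/2})$.*

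*(c) If it covers a triangle of every $\alpha$-RTR set above some fixed size, then $\gamma=O(\alpha^4)$.*

*(d) If it covers a $c\alpha^{1/3}$ fraction of the vertices of every $\alpha$-RTR set, where $c\in(0,1]$, then $\gamma=O_c(\alpha^{13/3})$.*

The dependence of the time on $n$ is optimal up to the logarithm, since on $n/3$ disjoint triangles the output can be forced to have size $n$.

## 4 The Main Ideas Behind RTRAuction

An extraction algorithm gives each vertex away permanently, although a few vertices may support the triangles of many RTR sets. We instead let overlapping dense sets, called cores, bid for vertices. Each purchase raises the prices of the vertices that carry the core's triangles.

A vertex with expensive neighbors can then join a nearby core without diluting it much. If many vertices of an RTR set have cheap neighborhoods, we show that another core can be bought. A final pass makes the cores disjoint.

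**Parameters.** Put
$$\tau=\frac{\eta\alpha}{50},\qquad \omega=\frac{\alpha\sqrt\tau}{2},\qquad L=\frac1{\alpha\tau},\qquad D_0=\frac{L}{\tau\omega}=\frac{2}{\alpha^2\tau^{5/2}},\qquad \Lambda=10^4.$$
Since $\tau\le\alpha/4$,
$$1\le 1/\omega\le L\le D_0,\qquad \min(\omega^3,\tau\omega^2)\ge 1/D_0. \tag{1}$$

A *scale* is a power of two $D\ge1$. Let
$$V_D=\{v:\omega D\le d_v\le D\},\qquad N_D(v)=N(v)\cap V_D,\qquad k_D=\lceil\tau\omega D\rceil.$$

- The scale is *small* if $D<D_0$. Then set $\delta_D=\omega^3$ and $\ell_D=\min(k_D,\lceil1/\omega\rceil)$.
- Otherwise it is *large*. Then set $\delta_D=\tau\omega^2$ and $\ell_D=\lceil k_D/2\rceil$. In this case $k_D\ge L$.

**Prices and cores.** Every vertex has an integer price $p(v)$, initially $0$. A vertex of price $0$ is *free*. Let $\mathrm{cost}(X)=\sum_{v\in X}(1+p(v))$.

**Definition 2.** A *core* of scale $D$ and weight $k$ is a set $C\subseteq V_D$, contained in a ball of radius $2$, such that
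$$\max_{v\in C}p(v)\le D_0,\qquad \mathrm{cost}(C)\le\Lambda k,\qquad t(C)\ge\delta_Dk^3/\Lambda,\qquad |C|\ge\ell_D.$$
We require $1\le k\le D_0$ at small scales and $k=k_D$ at large scales.

To *buy* $C$, raise the price of each $v\in C$ by an integer
$$\pi_C(v)\in[\phi_C(v),\,\phi_C(v)+3],\qquad\text{where }\ \phi_C(v)=k\left(\frac1{|C|}+\frac{t_C(v)}{t(C)}\right).$$
Write $\pi_C(X)=\sum_{v\in X\cap C}\pi_C(v)$. Then $\pi_C(C)\le4k+3|C|=O(k)$. Every increase is at least $1$, so each vertex lies in at most $D_0+1$ purchased cores.

**Buying at a small scale.** A *wing* of $w\in V_D$ is an ordered pair $(u,x)$ of adjacent vertices of $N_D(w)$ with $p(u)=0$ and $p(x)\le1/\omega$. Let $b(w)$ count the wings of $w$, and let $b(w,u)$ count those with first entry $u$.

Suppose $p(w)\le D_0$, and put $k=\max(p(w),1/\omega)$. Choose the $\lceil\omega k\rceil$ most frequent second entries of wings. Among the wings with a chosen second entry, choose the $\lceil k\rceil$ most frequent first entries. In either step, take all entries if there are fewer. The chosen vertices and $w$ form the *cone* of $w$.

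The cone contains a triangle whenever $b(w)>0$. Each triangle gives at most two wings, so averaging shows
$$t(\text{cone})\ge\frac{b(w)}2\cdot\frac{\omega k}{d_w}\cdot\frac{k}{d_w}\qquad\text{if }k\le d_w. \tag{2}$$

Call the cone *eligible* if it has at least $\omega^3k^3$ triangles and there is a walk $w,u,v$ in $G[V_D]$ such that $N_D(v)$ has at least $\ell_D$ free vertices. Adding $\ell_D$ of these free vertices gives a core of weight $k$. Indeed, the set lies within distance $2$ of $u$, and its cost is at most
$$(1+k)+\lceil\omega k\rceil(1+1/\omega)+\lceil k\rceil+\lceil1/\omega\rceil\le10k.$$
We buy such cores until no cone is eligible. The scale is then *exhausted*.

**Buying at a large scale.** Fix $v\in V_D$ and let $\mathcal I=\{1,2\}\times[D]\times[D]$. The index $(1,i,j)$ names the $i$-th neighbor of $v$. The index $(2,i,j)$ names the $j$-th neighbor of that neighbor. An index is *void* unless it names a vertex of $V_D$ with price at most $L$.

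For $f:\mathcal I\to[0,1]$, let $x_f(w)$ be $1/D$ times the sum of $f$ over the non-void indices that name $w$. Thus $0\le x_f(w)\le2$. Define
$$\mathrm{cost}(f)=\sum_w(1+p(w))\,x_f(w),\qquad \Delta(f,g,h)=\sum x_f(w_1)\,x_g(w_2)\,x_h(w_3),$$
where the second sum is over ordered triangles $(w_1,w_2,w_3)$.

A *plan* at $v$ is a triple $(f,g,h)$, each of cost at most $2k_D$, with $\Delta(f,g,h)\ge\delta_Dk_D^3$. Call $v$ *open* if it has a plan and $N_D(v)$ has at least $k_D$ free vertices. Prices only rise, so a vertex that is not open never becomes open.

The scale is *exhausted* when no vertex is open. Section 5.1 shows how to reach this state by buying cores.

**Credit.** Once scale $D$ is exhausted, define for free $u\in V_D$ and $w\in N_D(u)$
$$\sigma(u,w)=\begin{cases}p(w)\left(\dfrac1{d_w}+\dfrac{d_w}{D}\cdot\dfrac{b(w,u)}{b(w)}\right)&\text{if $D$ is small},\\[2ex] \min(p(w),L)/D&\text{if $D$ is large},\end{cases}$$
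with $0/0=0$. The *credit* of $u$ is $\sum_{w\in N_D(u)}\sigma(u,w)$.

Let $J$ be the least power of two that is at least $10\log_2n$. A *ticket* is a pointer from a vertex to a core.

> **Algorithm RTRAuction$(G,\alpha,\eta)$**
>
> 1. For each scale $D$ with $V_D\ne\emptyset$, in increasing order:
>    - **Buy.** Buy cores of scale $D$ until the scale is exhausted. When $C$ is bought, each of its vertices without tickets receives $J$ tickets to $C$.
>    - **Enroll.** Among the vertices of $V_D$ without tickets, enroll all with credit at least $1/4$ and none with credit below $1/8$. An enrolled vertex $u$ draws $J$ independent tickets. For each, it picks $w$ with probability proportional to $\sigma(u,w)$, and then a purchased core $C\ni w$ with probability $\pi_C(w)/p(w)$.
> 2. **Select.** Set $Z=\emptyset$ and examine the cores in reverse order of purchase. For a core $C$ of weight $k$:
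>    - If $\pi_C(Z)\le k/2$, *keep* $C$. Make it the *owner* of $C\setminus Z$, and add $C$ to $Z$.
>    - Otherwise *drop* $C$. For each ticket to $C$ independently, pick $z\in C\cap Z$ with probability proportional to $\pi_C(z)$, and redirect the ticket to the owner of $z$.
> 3. **Assign.** Assign each ticketed vertex outside $Z$ to a core named by one of its tickets, so that a core with $x$ tickets receives at most $\lceil x/J\rceil$ vertices.
> 4. For each kept core, output the set of vertices that it owns or was assigned.

Step 3 can always be carried out. View the tickets of vertices outside $Z$ as the edges of a bipartite multigraph. Split the edges into closed trails and trails joining odd-degree vertices, with each such vertex an endpoint once. Retain alternate edges of each trail. Closed trails have even length, so every degree is halved up to rounding. After $\log_2J$ rounds, each vertex has one ticket and each core has at most $\lceil x/J\rceil$. This takes $O(nJ)$ time.

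The output sets are disjoint, and they cover every vertex that has tickets. A vertex without tickets is free.

### 4.1 Challenges in the analysis

The density bound needs each output set to have size within an absolute constant of its core's weight. A vertex lies in $\Theta(\log(1/\omega))$ of the sets $V_D$, and we cannot afford to spend its price afresh in each. The factor $d_w/D$ in the credit makes this spending a geometric series.

The coverage bound needs two different arguments. At large scales, a core can take a small share of a large group of useful vertices, and convexity gives density of order $\alpha^4$. At small scales, that share may be less than one vertex. Cones handle this case, and the resulting loss to $\alpha^{9/2}$ is unavoidable by Theorem 3(b).

## 5 Analysis

We first assume that Step 1 is executed as specified, and show that the output is RTR.

**Lemma 4.** *With probability at least $1-n^{-9}$, the output set of every kept core of weight $k$ has $O(k)$ vertices.*

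*Proof.* Condition on the purchases and the enrollment decisions. Neither depends on where the tickets point, so the tickets remain independent.

Fix a core $C$ of weight $k$ and a vertex $w\in C$. An enrolled vertex $u$ has credit at least $1/8$. Hence each of its tickets reaches $C$ through $w$ with probability at most $8\pi_C(w)\,\sigma(u,w)/p(w)$, where $\sigma$ and $p$ are evaluated when $u$ enrolls.

Each of the $d_w$ neighbors of $w$ enrolls at most once. At a large scale, $\sigma(u,w)/p(w)\le1/D\le1/d_w$. At a small scale, $\sum_ub(w,u)=b(w)$. Summing over all enrolled neighbors therefore gives
$$\sum_u\frac{\sigma(u,w)}{p(w)}\le1+\sum_{\text{scales }D\ge d_w}\frac{d_w}{D}\le3.$$
So Step 1 sends at most $J(|C|+24\pi_C(C))=O(kJ)$ tickets to $C$ in expectation.

Now fix a kept core $C'$ of weight $k'$. Only cores bought before $C'$ can redirect tickets to it, and no ticket is redirected twice. A dropped core $C$ of weight $k$ redirects each ticket to $C'$ with probability at most $2\pi_C(C')/k$. It thus contributes $O(J\pi_C(C'))$ tickets in expectation.

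The sum of $\pi_C(C')$ over all earlier cores is the total price of $C'$ just before its purchase. This is at most $\Lambda k'$. Hence $C'$ ends with $O(k'J)$ tickets in expectation. Since $k'\ge1$, a Chernoff bound gives $O(k'J)$ tickets except with probability $2^{-J}$.

Then $C'$ is assigned $O(k')$ vertices, and it owns at most $\Lambda k'$. A kept core owns at least one vertex, since $\pi_{C'}(C')>k'/2$. So there are at most $n$ kept cores, and a union bound finishes the proof. ∎

**Lemma 5.** *On the event of Lemma 4, an output set is $\Omega(\tau\omega^2)$-RTR if its core has large scale, and $\Omega(1/D_0)$-RTR otherwise. It lies in a ball of radius $7$.*

*Proof.* Let $T$ be the output set of a core $C'$ of scale $D'$ and weight $k'$. When $C'$ was kept,
$$\frac{|C'\cap Z|}{|C'|}+\sum_{z\in C'\cap Z}\frac{t_{C'}(z)}{t(C')}\le\frac12.$$
So $T$ retains at least half of the vertices and half of the triangles of $C'$. Thus $|T|\ge\ell_{D'}/2$. Since $|T|=O(k')$, the triangle density of $T$ is $\Omega(\delta_{D'})$.

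We claim that every $u\in T$ satisfies
$$\omega^2D'\le d_u\le D'/\omega. \tag{3}$$
This is clear for $u\in C'$. Otherwise, the ticket used to assign $u$ first pointed to a core $C$, possibly $C'$ itself, of some scale $D\le D'$. This core meets $C'$, so $\omega D'\le D$.

The ticket was issued at a scale $D''\ge D$, and $V_{D''}$ contains both $u$ and a vertex of $C$. Hence $\omega D''\le D$, and so $\omega D\le d_u\le D/\omega$. This proves (3). Also, $u$ is within distance $1$ of $C$, and hence within distance $1+4+2$ of the center of the ball containing $C'$.

If $D'$ is large, then $|T|=\Theta(\tau\omega D')$. By (3), the ratio $d_u/|T|$ lies between $\Omega(\omega/\tau)$ and $O(1/(\tau\omega^2))$. So $T$ is $\Omega(\tau\omega^2)$-RTR.

If $D'$ is small, then $\frac12\min(\tau\omega D',1/\omega)\le|T|=O(D_0)$. Since $d_u\ge1$, we have $d_u/|T|=\Omega(1/D_0)$. By (3) and (1),
$$d_u/|T|\le2\max\bigl(1/(\tau\omega^2),\,D'\bigr)\le2D_0.$$
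The triangle density is $\Omega(\omega^3)=\Omega(1/D_0)$. ∎

We have $\tau\omega^2\ge1/D_0=\Theta(\eta^{5/2}\alpha^{9/2})$, so this proves Theorem 1(i). We turn to coverage.

**Lemma 6.** *For every $\alpha$-RTR set $S$, at most $\eta\,t(S)$ triangles of $S$ contain a vertex that never receives tickets.*

*Proof.* Let $s=|S|$, so that $t(S)\ge\alpha s^3/27$. Repeatedly delete from $S$ a vertex lying in fewer than $\tau s^2$ triangles of the remaining set. Call the result $S^*$. At most $\tau s^3$ triangles are lost.

We show that fewer than $\tau s$ vertices of $S^*$ stay without tickets. These lie in at most $\tau s^3/2$ triangles of $S^*$, and $\frac32\tau s^3\le\eta\,t(S)$, so the lemma follows.

Let $D$ be the scale with $s/\alpha\le D<2s/\alpha$. Each vertex of $S^*$ lies in at least $\tau s^2\ge\omega^2D^2$ triangles of $S^*$. It therefore has at least $\sqrt\tau s\ge\omega D$ neighbors in $S^*$. In particular, $S^*\subseteq V_D$.

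Suppose that at least $\tau s$ vertices of $S^*$ stay without tickets. By averaging, some $v\in S^*$ is adjacent to at least $\tau^{3/2}s\ge\tau\omega D$ of them. Let $U$ consist of exactly $k_D$ such neighbors of $v$.

Consider the prices at the end of the Buy step of scale $D$. Every $u\in U$ is free and has credit below $1/4$.

*Case 1: $D$ is small.* Fix $u\in U$, and call $w\in N_D(u)$ *expensive* if $p(w)>1/\omega$. The credit bound gives $\sum_{w\in N_D(u)}p(w)/d_w<1/4$. Hence $p(w)<d_w<D_0$ for all $w\in N_D(u)$, and fewer than $\omega D/4$ of these vertices are expensive.

For each $w\in N_D(u)$, the walk $w,u,v$ ends at a vertex with at least $k_D\ge\ell_D$ free neighbors in $V_D$. No cone is eligible, so the cone of $w$ has fewer than $\omega^3k^3$ triangles, where $k=\max(p(w),1/\omega)$. There are two consequences.

- If $w$ is not expensive, then $\omega^3k^3=1$, so $w$ has no wing. Hence every triangle of $S^*$ at $u$ contains an expensive vertex.
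- If $w$ is expensive, then $k=p(w)<d_w$, and (2) gives $b(w)<2\omega^2p(w)d_w^2\le2\omega^2p(w)d_wD$. Therefore
$$\sigma(u,w)\ge\frac{b(w,u)}{2\omega^2D^2}.$$

At most $\omega^2D^2/32$ triangles at $u$ contain two expensive vertices. So at least $\frac{31}{32}\omega^2D^2$ triangles of $S^*$ at $u$ contain exactly one expensive vertex $w$, and each of them contributes to $b(w,u)$. The credit of $u$ is then at least $31/64$, a contradiction.

*Case 2: $D$ is large.* Write $k=k_D$. We construct a plan at $v$. This makes $v$ open, which is a contradiction.

Let $W=\{w\in S^*:p(w)\le L\}$ and $e_w=|N(w)\cap U|$. By the credit bound, each $u\in U$ has fewer than $D/(4L)<\tau s/2$ neighbors in $S^*\setminus W$. These account for at most $\tau s^2/2$ of its triangles in $S^*$. Hence the set $P_u$ of ordered pairs in $W$ that form a triangle with $u$ satisfies $|P_u|\ge\tau s^2$.

Let $f$ indicate the indices $(1,i,j)$ that name a vertex of $U$. Let $g$ indicate the indices $(2,i,j)$ whose middle vertex is in $U$ and that name a vertex of $W$. Then $x_f$ is the indicator of $U$, and $x_g(w)=e_w/D$ on $W$. We have $\mathrm{cost}(f)=k$ and
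$$\mathrm{cost}(g)=\frac1D\sum_{u\in U}\ \sum_{w\in N(u)\cap W}(1+p(w))\le\frac54k.$$

Put $\rho_u=\sum_{w\in N(u)\cap W}1/e_w$. Each $w\in W$ contributes at most $1$ to $\sum_{u\in U}\rho_u$, so this sum is at most $s$. By Cauchy–Schwarz,
$$\sum_{(w,w')\in P_u}e_we_{w'}\ \ge\ \frac{|P_u|^2}{\sum_{(w,w')\in P_u}1/(e_we_{w'})}\ \ge\ \frac{\tau^2s^4}{\rho_u^2}.$$
Convexity gives $\sum_{u\in U}\rho_u^{-2}\ge k^3/s^2$. Therefore
$$\Delta(f,g,g)\ge\frac{\tau^2s^2}{D^2}\,k^3\ge\frac{\tau^2\alpha^2}{4}\,k^3=\delta_Dk^3,$$
and $(f,g,g)$ is a plan. ∎

If $y$ vertices of $S$ are covered, Lemma 6 gives
$$(y/s)^3\ge\binom y3\Big/\binom s3\ge(1-\eta)\alpha.$$
This proves Theorem 1(ii). Lemma 6 uses only that the scales are exhausted and the enrollment rule is obeyed, so it holds for all $S$ simultaneously.

### 5.1 Running time

In this subsection, constants in time bounds and sample sizes may depend polynomially on $D_0$. "With high probability" means with failure probability $n^{-c}$, where $c$ is large enough for a union bound over all steps.

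Fix a large scale $D$ and a vertex $v\in V_D$. Write $k=k_D$ and $\delta=\delta_D$. The quantities $D/k$, $L$ and $1/\delta$ are all at most $D_0$. A *weak plan* is a triple of functions, each of cost at most $4k$, with $\Delta\ge\delta k^3/4$.

**Lemma 7.** *There is a test, running in time $2^{\mathrm{poly}(D_0)}$, that returns either nothing or three functions that can be evaluated in $O(1)$ time. If $v$ has a plan, it returns a triple with probability at least $0.9$. In all cases, the probability that it returns a triple that is not a weak plan is at most $0.1$.*

*Proof.* Let $F(a,a',a'')$ indicate that three indices are non-void and name a triangle. Let $\kappa(a)$ be one plus the price of the vertex named by $a$, or $0$ if $a$ is void. For independent uniform indices,
$$\mathrm{cost}(f)=2D\,\mathbb E[\kappa f],\qquad \Delta(f,g,h)=(2D)^3\,\mathbb E\bigl[F(a,a',a'')f(a)g(a')h(a'')\bigr].$$

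Sample $r$ independent uniform pairs $(a_i',a_i'')$. For $R\subseteq[r]$, put
$$\psi_R(a)=\frac1r\sum_{i\in R}F(a,a_i',a_i'').$$
A *candidate* is specified by $R$, a threshold $\theta=i/(rj)$ with integers $0\le i\le r$ and $1\le j\le L+1$, and a value $\beta\in\{0,1/r,\dots,1\}$. On non-void indices it equals $1$, $\beta$ or $0$ according as $\psi_R/\kappa$ is above, equal to or below $\theta$. On void indices it equals $0$. There are $2^r\,\mathrm{poly}(r,L)$ candidates.

Fix $f,g,h$ with $\mathrm{cost}(f)\le2k$, and let $\psi(a)=\mathbb E_{a',a''}[F(a,a',a'')g(a')h(a'')]$. For the analysis only, put each $i$ into $R$ independently with probability $g(a_i')h(a_i'')$. Then $\psi_R(a)$ has mean $\psi(a)$ and variance at most $1/r$. So the error $\mathbb E_a|\psi_R(a)-\psi(a)|$ has expectation at most $1/\sqrt r$.

Maximizing $\mathbb E[\psi_Rf']$ subject to $\mathrm{cost}(f')\le2k$ is a fractional knapsack problem, so it has an optimum of threshold form. Rounding its value $\beta$ down to a multiple of $1/r$ loses at most $1/r$. Hence some candidate $f'$ has cost at most $2k$ and satisfies
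$$\mathbb E[\psi f']\ge\mathbb E[\psi f]-\mathbb E_a|\psi_R(a)-\psi(a)|-1/r.$$

Using two fresh samples, replace $g$ and then $h$ in the same way. The total loss is bounded by a nonnegative random variable of mean at most $6/\sqrt r$. Choose $r=\mathrm{poly}(D_0)$ so that $(2D)^3\cdot120/\sqrt r\le\delta k^3/4$. If a plan exists, then by Markov's inequality, with probability at least $0.95$ some triple of candidates has costs at most $2k$ and $\Delta\ge3\delta k^3/4$.

The test estimates the cost of every candidate to within $k$, and $\Delta$ of every candidate triple to within $\delta k^3/4$. By Hoeffding's inequality, $\mathrm{poly}(D_0)$ further samples achieve this with probability at least $0.95$. The test returns any triple with estimated costs at most $3k$ and estimated $\Delta$ at least $\delta k^3/2$. Both claims follow. ∎

**Lemma 8.** *From a weak plan one can sample a set $A\subseteq V_D$ of vertices within distance $2$ of $v$, all of price at most $L$, such that with probability $\Omega(\delta)$*
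$$\mathrm{cost}(A)\le36k\qquad\text{and}\qquad t(A)\ge3\delta k^3/\Lambda.$$
*With high probability the sampling takes $O(D+\log n)$ time.*

*Proof.* Select each non-void index $a$ independently with probability $f(a)/D$, and let $A_f$ be the set of vertices named. To do this quickly, sample $\mathcal I$ at rate $1/D$ using geometric skips, and then thin the sample.

Distinct vertices enter $A_f$ independently. Since $x_f(w)\le2$,
$$x_f(w)/3\le1-e^{-x_f(w)}\le\Pr[w\in A_f]\le x_f(w).$$
Sample $A_g$ and $A_h$ independently in the same way, and let $A=A_f\cup A_g\cup A_h$.

Let $Y$ count the ordered triangles in $A_f\times A_g\times A_h$. Then $\mathbb EY\ge\delta k^3/108$. Conditioned on any one ordered triangle being present, the expected cost of $A$ is at most $12k+3(L+1)\le18k$, because $k\ge L$. So its cost is at most $36k$ with conditional probability at least $1/2$.

Hence $Y'=Y\cdot\mathbf 1[\mathrm{cost}(A)\le36k]$ has mean at least $\delta k^3/216$. Since $Y'\le(36k)^3$, we have $Y'\ge\delta k^3/432$ with probability $\Omega(\delta)$. In that event, $t(A)\ge\delta k^3/2592\ge3\delta k^3/\Lambda$. ∎

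*Proof of Theorem 1.* It remains to implement the algorithm in the stated time. Each vertex lies in $O(1)$ sets $V_D$ and in $O(1)$ cores. A core of scale $D$ has at least $D/(2D_0)$ vertices. So the scales of all purchased cores sum to $O(n)$, and so do their sizes and weights.

*Small scales.* All degrees are below $D_0$, so cones, price increases and credits can each be computed in $O(1)$ time. Keep a list of walks $w,u,v$ to be checked. After a purchase, put back the $O(1)$ walks with an endpoint in or adjacent to the core. The total time is $O(n)$.

*Large scales.* Visit each $v\in V_D$ once, and repeat the following.

1. Estimate the number of free vertices in $N_D(v)$ to within $k/4$, using $O(\log n)$ samples. Run the test of Lemma 7 independently $\Theta(\log n)$ times.
2. If the estimate is below $3k/4$, or at most half of the tests return a triple, leave $v$.
3. Otherwise, pick a returned triple at random and sample $A$ as in Lemma 8. Add $\lceil k/2\rceil$ free vertices of $N_D(v)$, found by scanning. If the resulting set has cost at most $37k$, estimate its triangle count to within $\delta k^3/\Lambda$ from $O(\log n)$ random triples. Repeat this trial until such an estimate is at least $2\delta k^3/\Lambda$, and buy that set.

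With high probability all estimates are accurate, so every set bought is a core. With high probability we also never leave an open vertex. Since vertices do not reopen, the scale ends exhausted.

Whenever item 3 is reached, with high probability at least half of the returned triples are weak plans. Each trial then succeeds with probability $\Omega(\delta)$. So with high probability each purchase needs $O(\log n)$ trials, and all purchases together need $O(n)$ trials. A trial takes $O(D+\log n)$ time, which gives $O(n\log n)$ in total. There are $O(n\log n)$ calls to Lemma 7.

For a purchased core, $t_C(w)\le(37k)^2$ and $t(C)\ge\delta k^3/\Lambda$. Thus $O(\log n)$ samples per vertex give an estimate $\hat\phi$ of $\phi_C(w)$ with error at most $1$. We set $\pi_C(w)=\lceil\hat\phi+1\rceil$.

Credits are estimated to within $1/20$ from $O(\log n)$ neighbors and compared with $3/16$. To draw a ticket for $u$, pick $i\in[D]$ uniformly. If the $i$-th neighbor $w$ exists and lies in $V_D$, accept it with probability $\min(p(w),L)/L$. An attempt succeeds with probability at least $1/(8L)$. So with high probability all $J$ tickets of $u$ take $O(\log n)$ time.

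*Steps 2–4.* For each dropped core, build an array that lists each $z\in C\cap Z$ exactly $\pi_C(z)$ times. Each redirection then takes constant time. These steps take $O(nJ)=O(n\log n)$ time. ∎

*Proof of Theorem 2.* For (a), skip the small scales. By Lemma 5, the output sets are RTR with parameter $\Omega(\tau\omega^2)=\Omega(\eta^2\alpha^4)$. If $|S|\ge s_0:=\alpha D_0$, then the scale used in Lemma 6 is large, so that proof still applies.

For (b), the only superpolynomial constant comes from Lemma 7. Let $f_0$ be the constant function $1/(4D_0)$, and put $\delta'=\delta/(4D_0)^3$. Then
$$\mathrm{cost}(f_0)\le\frac{2D(L+1)}{4D_0}\le\tau\omega D\le k.$$
If $(f,g,h)$ is a plan, then $\Delta(f_0,f_0,f_0)\ge\Delta(f,g,h)/(4D_0)^3\ge\delta'k^3$.

Replace the test by one that estimates $\Delta(f_0,f_0,f_0)$ to within $\delta'k^3/4$, and returns $(f_0,f_0,f_0)$ if the estimate is at least $\delta'k^3/2$. Use $\delta'$ in place of $\delta$ for weak plans, for large cores, and in Lemma 8 and its application. The definition of a plan is unchanged, so Lemma 6 still holds. Lemma 5 now gives the parameter $\Omega(\delta')=\Omega(\eta^{19/2}\alpha^{35/2})$. ∎

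## 6 Limits on Coverage and Density

We now prove Theorem 3.

**Part (a).** Take the disjoint union of a clique $K_j$ and many copies of $K_{j-1,j-1}$. Every $\gamma$-RTR set meets the clique and has at most $j/\gamma$ vertices. So a disjoint family covers at most $j^2/\gamma$ vertices, however many copies there are.

Let $s$ be the largest integer with $\binom j3\ge\alpha\binom s3$. Then $j/s\to\alpha^{1/3}$ as $j\to\infty$. For large $j$, the clique together with $s-j$ uncovered vertices outside it is $\alpha$-RTR. At most a $j/s$ fraction of this set is covered, so $c\le\alpha^{1/3}$.

**Parts (b) and (d).** Start from $K_{M,M}$, whose vertices we call *hubs*. For each edge, add $g$ new vertices, called *tips*, adjacent to its two ends. Hubs have degree $M(g+1)$, tips have degree $2$, and every triangle contains a tip.

A set $T$ with $y$ hubs has at most $gy^3$ triangles. If it is $\gamma$-RTR, then $\gamma|T|^3/27\le gy^3$. Hence a disjoint family covers at most $6M(g/\gamma)^{1/3}$ vertices. If it covers at least half of the $M^2g$ tips, then
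$$\gamma\le\frac{12^3g}{(Mg)^3}. \tag{4}$$
Put $j=\lfloor\alpha^{-1/2}/2\rfloor$.

For (b), take $g=1$ and $M=\lfloor j/\alpha\rfloor$. Suppose fewer than half of the tips are covered. Then some hub has at least $M/2\ge j$ uncovered tips as neighbors. Let $S$ consist of this hub, $j$ such tips, and their $j$ other neighbors.

This set has $2j+1$ vertices and exactly $j$ triangles, none of them covered. Its triangle density is $3/(4j^2-1)\ge\alpha$. Its degrees $2$ and $2M$ lie in $[\alpha|S|,|S|/\alpha]$. This contradicts the hypothesis. So (4) holds, and $\gamma=O(M^{-3})=O(\alpha^{9/2})$.

For (d), we may assume that $\alpha$ is small in terms of $c$. Take
$$h=\lfloor c\alpha^{1/3}j/3\rfloor,\qquad g=\lceil2j/h^2\rceil=\Theta_c(\alpha^{-1/6}),\qquad M=\left\lfloor\frac{j}{\alpha(g+1)}\right\rfloor.$$
Suppose fewer than half of the tips are covered. By averaging, some copy of $K_{h,h}$ among the hubs carries at least $h^2g/2\ge j$ uncovered tips. Let $S$ consist of its $2h$ hubs and $j$ of these tips.

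Then $j\le|S|\le2j$ and $t(S)=j$, and the degrees lie in $[2,j/\alpha]$. So $S$ is $\alpha$-RTR. At most $2h<c\alpha^{1/3}|S|$ of its vertices are covered, a contradiction. Thus (4) holds. Since $Mg=\Theta(\alpha^{-3/2})$, we get $\gamma=O_c(\alpha^{13/3})$.

**Part (c).** Fix $\alpha$ and $\gamma$, and let $h\to\infty$. Put $q=3\sqrt\alpha$ and $Q=\lfloor h/(\alpha q)\rfloor\ge4h$. Take hubs forming $K_{h,h}$, add $Q$ tips, and join each tip to each hub independently with probability $q$.

By Hoeffding's inequality and a union bound over $2^{O(h)}$ events, some outcome has the following properties.

- Each tip has $(q+o(1))h$ neighbors on each side of $K_{h,h}$.
- Each hub is adjacent to $(q+o(1))Q$ tips.
- Every set $X$ of hubs and every set $Y$ of tips are joined by $q|X||Y|+o(h^2)$ edges.

All the hubs together with any $2h$ tips form a set of size $4h$. Its triangle density is $3q^2/16+o(1)>\alpha$, and its degrees lie in $[4\alpha h,4h/\alpha]$. So it is $\alpha$-RTR, and each of its triangles contains a tip. The family must therefore cover more than $Q-2h\ge Q/2$ tips. In one of its sets $T$, the fraction of hubs is then at most $4h/Q$.

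Apply the third property separately to the tips with more than, and with at most, $q|X|$ neighbors in $X$. This gives
$$\sum_{\text{tips }u}\bigl|\,|N(u)\cap X|-q|X|\,\bigr|=o(h^2)$$
for every set $X$ of hubs. Let $X$ and $X'$ be the hubs of $T$ on the two sides. Then
$$t(T)=\sum_{\text{tips }u\in T}|N(u)\cap X|\,|N(u)\cap X'|\le q^2|X||X'||T|+o(h^3).$$
All degrees are at least $qh$, so $|T|\ge\gamma qh$. Dividing by $|T|^3$ gives
$$\gamma/27\le q^2(4h/Q)^2+o(1).$$
Hence $\gamma=O(\alpha^2q^4)=O(\alpha^4)$. ∎

## 7 Conclusion and Future Directions

A single disjoint family of RTR sets can cover almost all triangles of every $\alpha$-RTR set, and it can be found in $O(n\log n)$ time. For fixed $\eta$, its best possible parameter is $\Theta(\alpha^{9/2})$, or $\Theta(\alpha^4)$ when only large sets matter. Two questions remain open.

- *Vertex coverage alone.* If one asks only for an $\Omega(\alpha^{1/3})$ fraction of the vertices, our results place the best density exponent between $13/3$ and $9/2$. What is its value?
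- *Polynomial constants.* Can the exponent $9/2$ be reached in time $\mathrm{poly}(1/\alpha)\,n\log n$?
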